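# Error Estimates and Superconvergence for Unregularized Sparse Parabolic Control Problems with Moving Switching Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a semilinear parabolic tracking problem with box constraints, an $L^1$ control cost and no Tikhonov term, in a convex polytope of dimension at most three. It is discretized on quasi-uniform meshes by the implicit Euler method, linear elements and piecewise constant controls. Under a second-order sufficient condition, the state error is $O(h+\sqrt\tau)$. It is $O(h+\tau)$ for a symmetric operator and data with one time derivative. If, in addition, the data are sufficiently regular and the switching set moves with nonzero speed, the state error is $O(\tau+h^{7/4})$, and a control recovered from the discrete adjoint state has $L^1$ error $O(\tau+h^{2-\varepsilon})$. One-dimensional examples show that the exponent $7/4$ is exact and that the gain can be lost without motion.

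**Keywords:** Optimal Control, Bang-Off-Bang Controls, Semilinear Parabolic Equations, Finite Elements, Superconvergence

**MSC 2010:** 49M25, 65M15, 65M60

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be a bounded interval, a convex polygon or a convex polyhedron, with boundary $\Gamma$. For $T>0$, put $I=(0,T)$, $Q=\Omega\times I$ and $\Sigma=\Gamma\times I$. The problem under study is
$$\min_{u\in U_{\rm ad}}J(u):=F(u)+\mu\|u\|_{L^1(Q)},\qquad F(u)=\frac12\int_Q(y_u-y_d)^2\,dx\,dt,\tag{P}$$
where $\mu\ge0$ and $U_{\rm ad}=\{u\in L^\infty(Q):u_{\min}\le u\le u_{\max}\}$. The bounds $u_{\min}<u_{\max}$ are real numbers, of opposite signs if $\mu>0$. The state $y_u$ solves
$$\partial_ty+Ay+f(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0 .\tag{1.1}$$

Casas and Mateos [3] discretized (P) with piecewise constant controls, mesh size $h$ and time step $\tau$. Under a second-order condition, they bounded the $L^2(Q)$ state error by $C\sqrt{h+\tau}$. For the controls, they also assumed that the optimal adjoint state satisfies, for some $\gamma\in(0,1]$,
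$$\operatorname{meas}\{(x,t)\in Q:\big||\bar\varphi|-\mu\big|\le\varepsilon\}\le\Lambda\varepsilon^\gamma\quad\text{for all }\varepsilon>0 .\tag{H}$$
Their $L^1(Q)$ control error is of order $(h^\beta+\tau^{\beta/2})^{\gamma^2/s}$, with logarithmic factors if $d=\gamma=1$. Here $\beta\le1$ is a Hölder exponent and $s\ge1$ depends on $d$. The accompanying state estimate has exponent $\gamma(\gamma+1)/(2s)$.

The elliptic counterpart is treated in [2]. Jork [8] raised the elliptic control rate from $h^{\gamma^2}$ to $h^\gamma$, and improved it further under a hypothesis on the level set of the adjoint state. Parabolic problems with controls depending only on time are considered in [4]. Spatial orders above one are known when the control is not discretized in space; see Deckelnick and Hinze [6], von Daniels and Hinze [15], and Bonifacius, Pieper and Vexler [1]. With a Tikhonov term, piecewise constant controls can be post-processed to higher order. This idea is due to Meyer and Rösch [13], and it was carried over to parabolic problems in [12].

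We keep the discretization of [3] and its second-order condition, and prove the following.

* Under the hypotheses of [3], the state error is $O(\delta_\sigma)$ with $\delta_\sigma=h+\sqrt\tau$. Under (H), the control error is $O(\delta_\sigma^{2\gamma/(1+\gamma)})$ for every $d\le3$. With the symmetry and time regularity in (A4) below, one may take $\delta_\sigma=h+\tau$ (Theorem 4.1).
* Let $\mu>0$ and let the data have the regularity (A5). If $\partial_t\bar\varphi\ne0$ on the switching set $\{|\bar\varphi|=\mu\}$, the state error is $O(\tau+h^{7/4})$ (Theorem 4.2). A post-processed control then converges with order $\tau+h^{2-\varepsilon}$ (Theorem 4.5).
* For the same data, a spatial order above one persists if the switching set is regular and its slowly moving part is small. For nondegenerate turning points, we obtain every order below $3/2$ if $d\le2$, and below $23/16$ if $d=3$ (Theorem 4.2).
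* For $d=1$, the exponents $7/4$, $3/2$ and $1$ cannot be increased for moving, turning and resting switching sets, respectively (Proposition 5.1).

The main novelty is the superconvergence, which needs no structure of the mesh beyond quasi-uniformity. At a fixed time, a piecewise constant control misplaces the interface by $O(h)$. When the interface moves, however, the cell averages of this error are, to leading order, the time derivative of a much smaller function. We are not aware of an earlier use of this cancellation for unregularized problems.

## 2 Results on the Continuous Problem

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, $\nabla$ for the spatial gradient, and $\partial_0=\partial_t$. The following hypotheses are those of [3] and are always in force.

**(A1)** $Ay=-\sum_{i,j=1}^d\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$.

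**(A2)** $f$ is a Carathéodory function, of class $C^2$ in $y$, with $f(\cdot,\cdot,0)\in L^\infty(Q)$ and $f_y$ bounded below. On each set $Q\times[-M,M]$, $f_y$ and $f_{yy}$ are bounded, and $f_{yy}$ is uniformly continuous in $y$, uniformly in $(x,t)$.

**(A3)** $y_0\in C^\alpha(\bar\Omega)\cap H_0^1(\Omega)$ for some $\alpha\in(0,1]$, and $y_d\in L^{\hat p}(I;L^{\hat q}(\Omega))$ with $\hat p,\hat q\ge2$ and $\frac1{\hat p}+\frac d{2\hat q}<1$.

The next two are used only where indicated. The second implies the first.

**(A4)** $a_{ij}=a_{ji}$, $y_d\in H^1(I;L^2(\Omega))$, and $f_y$ is Lipschitz in $t$, uniformly on each $Q\times[-M,M]$. If $\mu=0$, also $y_d(T)\in H_0^1(\Omega)$.

**(A5)** $\mu>0$ and $a_{ij}=a_{ji}\in C^\infty(\bar\Omega)$. For all $p<\infty$, $y_0\in W^{2,p}(\Omega)$ and $y_d\in W^{1,p}(Q)$. The functions $f_y$ and $f_{yy}$ are Lipschitz on each $Q\times[-M,M]$.

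Set $H^{2,1}(Q)=L^2(I;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(I;L^2(\Omega))$ and $V=\{v\in H^{2,1}(Q):v(T)=0\}$. For $r\in L^2(Q)$, let $Sr\in V$ be the solution of $-\partial_tz+A^*z=r$. The adjoint state is defined by
$$\varphi_u=Sg_u,\qquad g_u=y_u-y_d-f_y(\cdot,y_u)\varphi_u .$$
We use three facts from [3, Section 2]:

* $y_u$ and $\varphi_u$ are bounded in $H^{2,1}(Q)\cap C^{\beta,\beta/2}(\bar Q)$ for some $\beta>0$, uniformly in $u\in U_{\rm ad}$.
* Weak* convergence of controls implies uniform convergence of states.
* $F$ is of class $C^2$ on $L^\infty(Q)$, and $F'(u)v=(\varphi_u,v)$.

All constants below are uniform in $u\in U_{\rm ad}$.

**Lemma 2.1.** *For $u_1,u_2\in U_{\rm ad}$, let $Y=y_{u_1}-y_{u_2}$ and $\eta=\varphi_{u_1}-\varphi_{u_2}$. Then*
$$C^{-1}\|Y\|\le\|u_1-u_2\|_{V^*}\le C\|Y\|,\qquad\|\eta\|_V\le C\|Y\|,\qquad\|\eta\|_{L^\infty(Q)}\le C\|Y\|^{2/3}.$$
*If $u_1\ge u_2$, then $Y\ge0$.*

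*Proof.* We have $Y(0)=0$, $\eta(T)=0$ and
$$\partial_tY+AY+c_1Y=u_1-u_2,\qquad-\partial_t\eta+A^*\eta+c_2\eta=c_3Y,\tag{2.1}$$
with the uniformly bounded coefficients
$$c_1=\int_0^1f_y(\cdot,y_{u_2}+sY)\,ds,\quad c_2=f_y(\cdot,y_{u_1}),\quad c_3=1-\varphi_{u_2}\int_0^1f_{yy}(\cdot,y_{u_2}+sY)\,ds .$$
The operators $-\partial_t+A^*+c_i$ are isomorphisms from $V$ onto $L^2(Q)$, with uniform bounds. Moreover, $(u_1-u_2,v)=(Y,-\partial_tv+A^*v+c_1v)$ for $v\in V$. This proves the first two assertions. Since $3>1+d/2$, the estimate [10, Theorem III.7.1] gives $\|\eta\|_{L^\infty(Q)}\le C\|Y\|_{L^3(Q)}\le C\|Y\|^{2/3}$. The last assertion is the maximum principle. □

**Lemma 2.2.** *Let $T'<T$, $\Omega'\Subset\Omega$ and $Q'=\Omega'\times(0,T')$.*

(A) *Under* (A4)*, $\partial_t\varphi_u$ is bounded in $H^{2,1}(\Omega\times(0,T'))$, and $\varphi_u$ is bounded in $C([0,T'];H^2(\Omega))$. If $\mu=0$, one may take $T'=T$.*

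(B) *Under* (A5)*, for every $p\in[2,\infty)$:*

* *$y_u$ and $\varphi_u$ are bounded in $L^p(I;H^2(\Omega))\cap W^{1,p}(I;L^p(\Omega))\cap C^{1/2}(\bar I;L^\infty(\Omega))$;*
* *$\partial_t\varphi_u$ is bounded in $L^p(0,T';H^2(\Omega))$;*
* *$\varphi_u$ is bounded in $W^{2,p}(Q')$, and $\nabla\varphi_u$ is bounded in $W^{1,\infty}(Q')$.*

*Proof.* (A) The function $g_u$ is bounded in $H^1(I;L^2(\Omega))$. Let $\zeta(t)$ be smooth, equal to $1$ on $[0,T']$ and to $0$ near $T$. Then
$$\partial_t(\zeta\varphi_u)=S\,\partial_t(\zeta g_u-\zeta'\varphi_u),\tag{2.2}$$
which gives the claim. If $\mu=0$, we differentiate without a cutoff. The final value $\partial_t\varphi_u(T)=y_d(T)-y_u(T)$ is then bounded in $H_0^1(\Omega)$.

(B) The functions $y_u-y_0$ and $\varphi_u$ solve linear problems with zero initial or final value and right-hand sides bounded in every $L^p(Q)$. Maximal $L^p$ regularity [11] and the convexity of $\Omega$ give the bounds in the first two spaces. The heat kernel bounds [5] and analyticity give
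$$\|e^{-tA}\|_{L^p\to L^\infty}+t\|Ae^{-tA}\|_{L^p\to L^\infty}\le Ct^{-d/(2p)}.$$
For large $p$, Duhamel's formula then yields Hölder continuity in time, with values in $L^\infty(\Omega)$ and exponent $1-\frac{d+2}{2p}$.

Now $\partial_tg_u$ is bounded in $L^p(Q)$, so (2.2) gives the second item. Interior $L^p$ estimates [10, Chapter IV] bound $y_u$ and $\varphi_u$ in $W_p^{2,1}(\Omega''\times I)$ for every $\Omega''\Subset\Omega$. Hence $g_u$ is bounded in $W^{1,p}(\Omega''\times I)$. Applying the same estimates to the differentiated adjoint equation bounds $\partial_i\varphi_u$ in $W_p^{2,1}(Q')$ for $0\le i\le d$. They hold up to $t=0$ because this equation runs backward. For $p>d+2$, it follows that $\nabla\partial_i\varphi_u$ is bounded. □

For $s\in\mathbb R$, define
$$\mathcal B(s)=\operatorname{argmin}\{s\xi+\mu|\xi|:u_{\min}\le\xi\le u_{\max}\}.$$
This nonincreasing set-valued map equals $u_{\max}$ for $s<-\mu$, $0$ for $|s|<\mu$, and $u_{\min}$ for $s>\mu$. We call $\bar u\in U_{\rm ad}$, with state $\bar y$ and adjoint state $\bar\varphi$, *stationary* if $\bar u\in\mathcal B(\bar\varphi)$ a.e. Local solutions are stationary [3, Theorem 2.7]. For stationary $\bar u$ and $u\in U_{\rm ad}$, a pointwise inspection of the cases gives
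$$D(u):=(\bar\varphi,u-\bar u)+\mu\|u\|_{L^1(Q)}-\mu\|\bar u\|_{L^1(Q)}\ge\int_Q\big||\bar\varphi|-\mu\big|\,|u-\bar u| .\tag{2.3}$$

Let $z_v$ be the derivative of $u\mapsto y_u$ at $\bar u$ in the direction $v$. The cone $C_{\bar u}^\varsigma$ consists of the $v\in L^2(Q)$ such that:

* $v\ge0$ where $\bar u=u_{\min}$, and $v\le0$ where $\bar u=u_{\max}$;
* $v=0$ where $||\bar\varphi|-\mu|>\varsigma$;
* $\bar\varphi v\le0$ where $\bar u=0$ and $|\bar\varphi|=\mu$;
* $J'(\bar u;v)\le\varsigma\|z_v\|_{L^1(Q)}$.

The second-order condition of [3] requires that, for some $\delta,\varsigma>0$,
$$F''(\bar u)v^2\ge\delta\|z_v\|^2\quad\text{for all }v\in C_{\bar u}^\varsigma .\tag{2.4}$$

**Lemma 2.3.** *Let $\bar u$ be stationary and satisfy* (2.4)*. There are $\kappa,\varepsilon_0>0$ such that*
$$D(u)+\kappa\|y_u-\bar y\|^2\le2(\varphi_u-\psi,u-\bar u)$$
*whenever $\psi\in L^2(Q)$, $u\in\mathcal B(\psi)$ a.e., and $\|y_u-\bar y\|_{L^\infty(Q)}<\varepsilon_0$.*

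*Proof.* By [3, Lemma 2.12], there are $\kappa,\varepsilon_0>0$ such that, for these $u$ and every $\theta\in[0,1]$,
$$\tfrac12D(u)+F''(\bar u+\theta(u-\bar u))(u-\bar u)^2\ge\tfrac\kappa2\|y_u-\bar y\|^2 .$$
By the mean value theorem, we can choose $\theta$ so that the second term equals $(\varphi_u-\bar\varphi,u-\bar u)$. Adding $\frac12D(u)$, we get
$$\tfrac12D(u)+\tfrac\kappa2\|y_u-\bar y\|^2\le(\varphi_u,u-\bar u)+\mu\|u\|_{L^1(Q)}-\mu\|\bar u\|_{L^1(Q)} .$$
The last two terms add up to at most $-(\psi,u-\bar u)$, because $u\in\mathcal B(\psi)$. □

The following weighted growth estimate needs no assumption on the level sets of $\bar\varphi$.

**Lemma 2.4.** *Let $\bar u$ be stationary, $0\le i\le d$ and $T'\le T$. If $\partial_i^2\bar\varphi\in L^2(\Omega\times(0,T'))$, which is automatic for $i\ge1$, then*
$$\int_0^{T'}\!\!\int_\Omega|\partial_i\bar\varphi|\,|u-\bar u|\le CD(u)^{1/2}\quad\text{for all }u\in U_{\rm ad}.$$

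*Proof.* We first show that, for $\psi\in W^{2,1}(a,b)$ and $\varepsilon>0$,
$$\int_a^b(\varepsilon|\psi'|-|\psi|)_+\le\varepsilon^2\Big(\int_a^b|\psi''|+|\psi'(a)|+|\psi'(b)|\Big).\tag{2.5}$$
The function $\zeta=\frac12(|\psi+\varepsilon\psi'|-|\psi-\varepsilon\psi'|)$ is absolutely continuous, and $|\zeta|=\min\{|\psi|,\varepsilon|\psi'|\}$. On the open set $O=\{|\psi|<\varepsilon|\psi'|\}$, we have $\zeta=\psi\operatorname{sign}\psi'$, so $\zeta'=|\psi'|$. Outside $O$, we have $|\zeta|=\varepsilon|\psi'|$, so $|\zeta'|=\varepsilon|\psi''|$ a.e. Therefore $\int_O|\psi'|\le|\zeta(a)|+|\zeta(b)|+\varepsilon\int_a^b|\psi''|$, which proves (2.5).

Next, $\varepsilon|\partial_i\bar\varphi||u-\bar u|$ is bounded pointwise by
$$\big||\bar\varphi|-\mu\big||u-\bar u|+(u_{\max}-u_{\min})\sum_\pm\big(\varepsilon|\partial_i\bar\varphi|-|\bar\varphi\pm\mu|\big)_+ .$$
Apply (2.5) to $\bar\varphi\pm\mu$ on the segments parallel to the $i$-th axis. The endpoint terms are integrable by the trace theorem. With (2.3), the integral in the statement is at most $D(u)/\varepsilon+C\varepsilon$. It remains to optimize in $\varepsilon$. □

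## 3 Numerical Approximation

### 3.1 The Discrete Control Problem

We use the meshes of [3]. The triangulations $\mathbb K_h$ are shape regular and quasi-uniform. The intervals $I_j=(t_{j-1},t_j)$, $1\le j\le N_\tau$, have lengths $c\tau\le\tau_j\le\tau$, and $\tau\le Ch^{\theta_0}$ for some $\theta_0>0$. All statements are meant for $\sigma=(h,\tau)$ small enough, with constants independent of $\sigma$.

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $P_h$ the $L^2$ projection onto it, and $A_h:Y_h\to Y_h$ the Galerkin operator. The Ritz projection $R_h$ is defined by $A_h^*R_h=P_hA^*$. The operator $\Pi_h$ takes spatial means over the elements. For $w$ continuous in time, put $w^-=w(t_{j-1})$ on $I_j$.

The discrete state $y_\sigma(u)$ has values $y_{h,j}\in Y_h$ on $I_j$, given by
$$y_{h,j}-y_{h,j-1}+\tau_jA_hy_{h,j}=P_h\int_{I_j}\big(u-f(\cdot,y_{h,j})\big)\,dt,\qquad y_{h,0}=P_hy_0 .$$
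Likewise, $S_\sigma r$ has values $z_j\in Y_h$, given by
$$z_j-z_{j+1}+\tau_jA_h^*z_j=P_h\int_{I_j}r\,dt,\qquad z_{N_\tau+1}=0 .$$
The discrete adjoint state is defined by
$$\varphi_\sigma(u)=S_\sigma g_\sigma,\qquad g_\sigma=y_\sigma(u)-y_d-f_y(\cdot,y_\sigma(u))\varphi_\sigma(u).$$

Problem $(\mathrm P_\sigma)$ is obtained from (P) by replacing $y_u$ with $y_\sigma(u)$ and admitting only controls that are constant on each $K\times I_j$. We call such a control $\bar u_\sigma$ *stationary* if
$$\bar u_\sigma\in\mathcal B(\Pi_h\bar\varphi_\sigma),\qquad\text{where }\bar\varphi_\sigma=\varphi_\sigma(\bar u_\sigma).$$
Local solutions of $(\mathrm P_\sigma)$ are stationary [3, Lemma 3.5]. We write $\bar y_\sigma=y_\sigma(\bar u_\sigma)$.

### 3.2 Approximation of the Adjoint State

By [3, Lemma 3.1],
$$\|y_\sigma(u)\|_{L^\infty(Q)}\le C,\qquad\|y_\sigma(u)-y_u\|\le C(\tau+h^2).\tag{3.1}$$
The usual energy estimates give $\|(S_\sigma r)_j\|_{L^2(\Omega)}\le\int_{t_{j-1}}^T\|r\|_{L^2(\Omega)}dt$ and $\|A_h^*S_\sigma r\|\le C\|r\|$. Symmetry is not needed here, because the skew part of $A$ is a first-order operator with bounded coefficients. For $z=Sr$, applying the scheme to both sides verifies
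$$S_\sigma r-P_hz^-=A_h^*S_\sigma(R_hz-P_hz^-).\tag{3.2}$$
This gives the standard estimate
$$\|S_\sigma r-Sr\|\le C(\tau+h^2)\|r\| .\tag{3.3}$$
Moreover, $\varphi_\sigma(u)-S_\sigma g_u=S_\sigma(g_\sigma-g_u)$ and $|g_\sigma-g_u|\le C(|y_\sigma(u)-y_u|+|\varphi_\sigma(u)-\varphi_u|)$. The discrete Gronwall lemma therefore yields
$$\|\varphi_\sigma(u)-\varphi_u\|+\|g_\sigma-g_u\|\le C(\tau+h^2).\tag{3.4}$$

We shall need pointwise estimates without logarithms in $\tau$. Write $\mathcal X=L^5(I;L^2(\Omega))$. The second inequality below is a discrete maximal regularity estimate. Kashiwabara and Kemmochi [9] obtain such estimates for discontinuous Galerkin schemes on quasi-uniform time meshes. We prove the case needed here by comparison with the semigroup.

**Lemma 3.1.** *If $a_{ij}=a_{ji}$, then*
$$\|(S_\sigma r)_j\|_{L^\infty(\Omega)}\le C\int_{t_{j-1}}^T(t-t_{j-1})^{-3/4}\|r(t)\|_{L^2(\Omega)}\,dt,\qquad\|A_hS_\sigma r\|_{\mathcal X}\le C\|r\|_{\mathcal X}.$$
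*In particular, $\|S_\sigma r\|_{L^\infty(Q)}\le C\|r\|_{\mathcal X}$.*

*Proof.* Let $r_i=\tau_i^{-1}P_h\int_{I_i}r\,dt$ and $q_{ij}(\lambda)=\prod_{l=j}^i(1+\tau_l\lambda)^{-1}$. Then
$$(S_\sigma r)_j=\sum_{i\ge j}\tau_iq_{ij}(A_h)r_i,\qquad 0\le q_{ij}(\lambda)\le\big(1+(t_i-t_{j-1})\lambda\big)^{-1}.$$
The first claim thus follows from the discrete Agmon inequality
$$\|\chi\|_{L^\infty}\le C\|\chi\|_{L^2}^{1/4}\|A_h\chi\|_{L^2}^{3/4},\qquad\chi\in Y_h .$$
To obtain this inequality, apply Agmon's inequality to $w=A^{-1}A_h\chi$, for which $\chi=R_hw$, and use
$$\|w-\chi\|_{L^2}+h^{3/2}\|w-\chi\|_{L^\infty}\le Ch^2\|A_h\chi\|_{L^2}\le C\|\chi\|_{L^2}.$$

For the second claim, let $-z'+A_hz=r_i$ on each $I_i$, with $z(T)=0$. De Simon's theorem [7] gives $\|A_hz\|_{\mathcal X}\le C\|r\|_{\mathcal X}$. The constant is independent of $h$, since $A_h$ is self-adjoint and positive. For $t\in I_j$,
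$$A_h\big((S_\sigma r)_j-z(t)\big)=\sum_{i\ge j}k_{ij}(A_h)r_i,\qquad k_{ij}(\lambda)=\tau_i\lambda q_{ij}(\lambda)-\int_{I_i\cap(t,T)}\lambda e^{-\lambda(s-t)}ds .$$
Put $n=i-j+1$. Both terms of $k_{ij}$ lie in $[0,1]$. If $n\ge3$ and $\tau\lambda\ge1$, both are at most $Ce^{-cn}$. If $n\ge3$ and $\tau\lambda\le1$, the numbers $-\log q_{ij}(\lambda)$ and $\lambda(s-t)$ are at least $cn\tau\lambda$ and differ by at most $2\tau\lambda+n(\tau\lambda)^2$. In that case,
$$|k_{ij}(\lambda)|\le\tau\lambda\big(2\tau\lambda+n(\tau\lambda)^2\big)e^{-cn\tau\lambda}.$$
Hence $|k_{ij}|\le Cn^{-2}$ in all cases. Young's inequality for sequences and $\tau_j\simeq\tau$ complete the proof. □

**Lemma 3.2.** *Assume* (A4)*, and let $T'$ be as in Lemma 2.2* (A)*. For every $u\in U_{\rm ad}$, there is $r$ such that*
$$\varphi_\sigma(u)=R_h\varphi_u^-+S_\sigma r\ \text{ in }\Omega\times(0,T'),\qquad\|r\|\le C(\tau+h^2).$$
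*Under* (A5)*, also $\|r\|_{\mathcal X}\le C(\tau+h^2)$.*

*Proof.* The function $\theta=\varphi_\sigma(u)-R_h\varphi_u^-$ satisfies the backward scheme with right-hand side
$$r_0=g_\sigma-g_u+(R_h\partial_t\varphi_u-\partial_t\varphi_u)+A(\varphi_u-\varphi_u^-).$$
Take $\zeta$ as in (2.2), or $\zeta=1$ if $T'=T$. Then $\zeta^-\theta=S_\sigma r$, where
$$r=\zeta^-r_0+\tau_j^{-1}\big(\zeta(t_{j-1})-\zeta(t_j)\big)\theta_{j+1}\quad\text{on }I_j .$$
By (3.4) and Lemma 2.2 (A), both $r_0$ and $\theta$ are $O(\tau+h^2)$ in $L^2$ on the time range involved. This proves the first claim.

Under (A5), identity (3.2) gives
$$\varphi_\sigma(u)-P_h\varphi_u^-=S_\sigma(g_\sigma-g_u)+A_hS_\sigma(R_h\varphi_u-P_h\varphi_u^-).$$
The first term is $O(\tau+h^2)$ in $L^\infty(I;L^2(\Omega))$ by (3.4). The second is $O(\tau+h^2)$ in $\mathcal X$ by Lemmas 3.1 and 2.2 (B). Thus $\|\varphi_\sigma(u)-\varphi_u\|_{\mathcal X}\le C(\tau+h^2)$.

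The same argument, forward in time, applies to $y_{h,j}-P_hy_u(t_j)$, which vanishes for $j=0$. It gives $\|y_\sigma(u)-y_u\|_{\mathcal X}\le C(\tau+h^2)$. With Lemma 2.2 (B), the estimate of $r$ can now be repeated in $\mathcal X$. □

**Corollary 3.3.** (A) *If* (A4) *holds and $\mu>0$, there is $T_1<T$ such that $|\varphi_u|,|\varphi_\sigma(u)|\le\mu/2$ for $t\ge T_1$.*

(B) *Under* (A5)*, there is $\Omega_1\Subset\Omega$ such that these bounds hold outside $Q_1=\Omega_1\times(0,T_1)$. For every $Q'$ as in Lemma 2.2,*
$$\|\varphi_\sigma(u)-\varphi_u\|_{L^\infty(Q')}\le C(\tau+h^2|\log h|).\tag{3.5}$$

*Proof.* (A) Since $g_\sigma$ is bounded in $L^\infty(I;L^2(\Omega))$, Lemma 3.1 gives $|\varphi_\sigma(u)|\le C(T-t+\tau)^{1/4}$. For $\varphi_u$, use its uniform Hölder continuity.

(B) Lemmas 3.1 and 3.2 give $|\varphi_\sigma(u)-R_h\varphi_u^-|\le C(\tau+h^2)$ in $\Omega\times(0,T')$. Since $\|R_hw-w\|_{L^\infty}\le Ch^{1/2}\|w\|_{H^2}$, it follows that $\varphi_\sigma(u)-\varphi_u\to0$ uniformly there. As $\varphi_u$ is uniformly Hölder continuous and vanishes on $\Sigma$, the set $\Omega_1$ exists.

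For $\Omega'\Subset\Omega''\Subset\Omega$, the interior estimate of Schatz and Wahlbin [14] gives
$$\|R_hw-w\|_{L^\infty(\Omega')}\le Ch^2\big(|\log h|\,\|w\|_{W^{2,\infty}(\Omega'')}+\|w\|_{H^2(\Omega)}\big).$$
For $d=1$, this follows from the usual $O(h^2\|w\|_{H^2})$ bound for the nodal errors. Applying it to $w=\varphi_u(t_{j-1})$ and using Lemma 2.2 (B), we obtain (3.5). □

## 4 Error Estimates and Superconvergence

Throughout this section, $\bar u$ is stationary and satisfies (2.4), and $\bar u_\sigma$ are discrete stationary controls with $\bar u_\sigma\overset*\rightharpoonup\bar u$ in $L^\infty(Q)$. Such a family is provided by [3, Theorems 2.10 and 4.1]. We abbreviate
$$\phi=\varphi_{\bar u_\sigma},\qquad E=\|y_{\bar u_\sigma}-\bar y\| .$$
By (3.1), (3.4) and Lemma 2.1,
$$\|\bar y_\sigma-\bar y\|+\|\bar\varphi_\sigma-\bar\varphi\|\le C(E+\tau+h^2).\tag{4.1}$$

### 4.1 State and Control Error Estimates

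**Theorem 4.1.** *Let $\delta_\sigma=h+\sqrt\tau$ in general, and $\delta_\sigma=h+\tau$ if* (A4) *holds. Then*
$$E+\|\bar y_\sigma-\bar y\|+\|\bar\varphi_\sigma-\bar\varphi\|\le C\delta_\sigma .$$
*If* (H) *also holds, then $\|\bar u_\sigma-\bar u\|_{L^1(Q)}\le C\delta_\sigma^{2\gamma/(1+\gamma)}$.*

*Proof.* Put $w=\bar u_\sigma-\bar u$ and $X=E+D(\bar u_\sigma)^{1/2}$. Lemma 2.3 gives
$$cX^2\le(\phi-\Pi_h\phi,w)+(\Pi_h(\phi-\bar\varphi_\sigma),w).\tag{4.2}$$
Let $x_K$ be the barycenter of the element containing $x$. By the Bramble–Hilbert lemma, $\phi-\Pi_h\phi=(x-x_K)\cdot\nabla\phi+O(h^2)$ in $L^2(Q)$. Since $\|\phi-\bar\varphi\|_V\le CE$ and $w$ is bounded, Lemma 2.4 shows that the first term in (4.2) is at most $C(hX+h^2)$. The second is at most $C(\tau+h^2)$ by (3.4). Hence $X\le C(h+\sqrt\tau)$.

Now assume (A4). If $\mu>0$, then $w=0$ for $t>T_1$ by Corollary 3.3 (A). If $\mu=0$, put $T_1=T$. Lemma 3.2 gives, in $\Omega\times(0,T_1)$,
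$$\Pi_h(\phi-\bar\varphi_\sigma)=\Pi_h(\phi-\phi^-)+\Pi_h(\phi^--R_h\phi^-)-\Pi_hS_\sigma r .$$
By Lemma 2.2 (A) and (3.3), the three terms equal, in $L^2$ of this cylinder,
$$(t-t^-)\partial_t\phi+O(\tau^2+\tau h),\qquad O(h^2),\qquad-Sr+O\big((\tau+h)\|r\|\big).$$
Lemma 2.4 with $i=0$ gives $|((t-t^-)\partial_t\phi,w)|\le C\tau X$. Lemma 2.1 gives
$$|(Sr,w)|\le\|Sr\|_V\|w\|_{V^*}\le C(\tau+h^2)E .$$
Thus $X^2\le C(h+\tau)X+C(h+\tau)^2$, and so $X\le C(h+\tau)$. With (4.1), the first assertion follows.

Finally, (2.3) and (H) give $\|w\|_{L^1(Q)}\le C\varepsilon^\gamma+X^2/\varepsilon$. Take $\varepsilon=\delta_\sigma^{2/(1+\gamma)}$. □

*Remark 1.* The state estimate allows singular arcs. Neither local optimality of $\bar u_\sigma$ nor the comparison of cost values assumed in [3, (4.1)] is needed.

### 4.2 Moving Switching Sets and Superconvergence of the States

We now assume (A5). Let $1_+$ be the indicator function of $(0,\infty)$, and define
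$$B(s)=u_{\min}1_+(s-\mu)+u_{\max}1_+(-s-\mu)\in\mathcal B(s),\qquad\hat u_\sigma=B(\bar\varphi_\sigma).$$
The control $\hat u_\sigma$ is the analogue of the post-processed control of [13]. No further equation has to be solved to compute it.

The switching set $Z=\{(x,t)\in\bar Q:|\bar\varphi|=\mu\}$ is a compact subset of $\bar Q_1$, and $\bar\varphi$ is $C^1$ near it. We consider three conditions.

**(R)** $(\nabla\bar\varphi,\partial_t\bar\varphi)\ne0$ on $Z$.

**(M)** $\partial_t\bar\varphi\ne0$ on $Z$.

**(M$_\rho$)** For a given $\rho\in(0,1]$, (R) holds and the $d$-dimensional Hausdorff measure of $Z\cap\{|\partial_t\bar\varphi|\le s\}$ is at most $Cs^\rho$ for all $s>0$.

Condition (R) is the usual sufficient condition for (H) with $\gamma=1$; cf. [6]. Condition (M) says that the normal speed $|\partial_t\bar\varphi|/|\nabla\bar\varphi|$ of the interface is bounded away from zero. Condition (M$_1$) covers nondegenerate turning points: it holds if $\bar\varphi$ is $C^2$ near $Z$ and the space-time gradients of $\bar\varphi$ and $\partial_t\bar\varphi$ are linearly independent on $Z\cap\{\partial_t\bar\varphi=0\}$.

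**Theorem 4.2.** *Assume* (A5) *and one of the following:*

(A) (M) *holds, and $\nu=7/4$;*

(B) (M$_\rho$) *holds, and $1<\nu<1+\rho/2$ if $d\le2$, or $1<\nu<1+7\rho/16$ if $d=3$.*

*Then*
$$\|\bar y_\sigma-\bar y\|+\|\bar\varphi_\sigma-\bar\varphi\|+\|\hat u_\sigma-\bar u\|_{L^1(Q)}\le C(\tau+h^\nu).$$

We first describe the geometry, using only (R). Fix $Q_2=\Omega_2\times(0,T_2)$, with $\Omega_2$ convex, $\Omega_1\Subset\Omega_2\Subset\Omega$ and $T_1<T_2<T$. Write $\|\cdot\|_{2,1}$ for the norm of $W_2^{2,1}(Q_2)$. By Theorem 4.1, Lemmas 2.1 and 2.2, and compactness, $\phi\to\bar\varphi$ in $C(\bar Q)$ and in $C^1(\bar Q_2)$.

Choose finitely many closed axis-parallel boxes $N_k\subset\Omega_2\times[0,T_2)$ whose union $N$ is a neighborhood of $Z$ in $\bar Q$, together with indices $i_k\in\{0,\dots,d\}$, such that
$$|\partial_{i_k}\bar\varphi|\ge2c_0>0\quad\text{on }N_k .$$
Under (M), we take all $i_k=0$. By a *segment* of $N_k$ we mean one in the direction $i_k$. For small $\sigma$ and $\varphi\in\{\bar\varphi,\phi\}$,
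$$\{||\varphi|-\mu|\le\varepsilon\}\text{ meets each segment of }N_k\text{ in length at most }4\varepsilon/c_0 .\tag{4.3}$$

Let $w_k^*$ be the supremum of $|w|$ over a segment of $N_k$, regarded as a function of the other $d$ variables. Then
$$\|w_k^*\|_{L^2}\le C\|w\|_{2,1},\qquad\|w_k^*\|_{L^q}\le C\|w\|_{2,1}\ \text{ if }i_k\ge1,\tag{4.4}$$
where $q\in(2,\infty)$ is arbitrary if $d\le2$, and $q=8$ if $d=3$. Both bounds follow by integrating
$$(w_k^*)^p\le C\int\big(|w|^p+|w|^{p-1}|\partial_{i_k}w|\big)\,dx_{i_k},\qquad p\in\{2,q\}.$$
For $d\le2$, one uses $w\in L^p$ for all finite $p$. For $d=3$, one uses the parabolic embeddings $w\in L^{10}$ and $\nabla w\in L^{10/3}$.

Fix $C_0>0$. For either sign and a constant $|a|\le C_0h$, set
$$\psi=\pm\phi-\mu+a,\qquad e=1_+(\Pi_h\psi)-1_+(\psi),\qquad G=\Pi_h(\psi_+)-(\Pi_h\psi)_+ .$$
Let $\mathcal L$ be the union of the sets $K\times\{t\}$, with $K$ a closed element and $t\in\bar I$, that contain a zero of $\psi$. The functions $e$, $\Pi_he$ and $G$ vanish outside $\mathcal L$.

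The distance from the points of $\mathcal L$ to $Z$ tends to zero uniformly, so $\mathcal L\subset N$. Since $\nabla\psi$ is uniformly Lipschitz on $Q_2$,
$$|\psi|\le h|\nabla\psi|+Ch^2\le Ch\quad\text{on }\mathcal L .\tag{4.5}$$
Hence $\mathcal L_k=\mathcal L\cap N_k$ meets each segment in length at most $Ch$, and
$$|\mathcal L|\le Ch,\qquad\|w\|_{L^p(\mathcal L_k)}\le Ch^{1/p}\|w_k^*\|_{L^p}.\tag{4.6}$$

The next lemma contains the cancellation in time.

**Lemma 4.3.** *Assume* (A5) *and* (R)*. Then $0\le G\le Ch$ and $\|G(0)\|_{L^1(\Omega)}\le Ch^2$. For $m\in H^1(Q_2)\cap C(\bar Q_2)$ and $v\in H^1(Q_2)$,*
$$|(e,v)|\le\int_\Omega(G|mv|)(x,0)\,dx+C\int_{\mathcal L}\Big(h|\nabla v|+h|mv|+h|\partial_t(mv)|+|1-m\partial_t\psi|\,|v|\Big).\tag{4.7}$$

*Proof.* Jensen's inequality gives $G\ge0$. Since $G=-\Pi_h(e\psi)$, (4.5) gives $G\le Ch$. It also gives $|\psi|\le(2h|\nabla\psi|-|\psi|)_++Ch^2$ on $\mathcal L$. Therefore
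$$\int_\Omega G(0)\le\sum_{i=1}^d\int_\Omega\big(2dh|\partial_i\psi(0)|-|\psi(0)|\big)_++Ch^2\le Ch^2,$$
by (2.5) and the bound for $\phi(0)$ in $H^2(\Omega)$.

On each element, $G$ is Lipschitz in $t$, and almost everywhere
$$\partial_tG=\Pi_h\big(1_+(\psi)\partial_t\psi\big)-1_+(\Pi_h\psi)\Pi_h\partial_t\psi=-\Pi_h(e\,\partial_t\psi).$$
As $\partial_t\psi$ is Lipschitz in $x$, we have $|\partial_tG+\partial_t\psi\,\Pi_he|\le Ch$ on $\mathcal L$. This expression vanishes outside $\mathcal L$. Now write
$$(e,v)=(e,v-\Pi_hv)+(\Pi_he,v),$$
$$\Pi_he=-m\,\partial_tG+m(\partial_tG+\partial_t\psi\,\Pi_he)+(1-m\partial_t\psi)\Pi_he .$$
Use Poincaré's inequality on each element for $v-\Pi_hv$, and integrate the term $-m\,\partial_tG$ by parts in time. Since $G$ vanishes near $T_2$, we obtain (4.7). □

**Lemma 4.4.** *Under the assumptions of Theorem 4.2, if $\tau\le h$, then $\|e\|_{V^*}\le Ch^\nu$.*

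*Proof.* We proceed in four steps.

*Step 1: A trace inequality.* We claim that
$$\|w\|_{L^2(\mathcal L)}\le Ch^{1/4}\big(\|w\|_{L^2(Q_2)}+h\|w\|_{2,1}\big).\tag{4.8}$$
Tile $\mathbb R^d\times[0,\infty)$ by boxes $P$ with spatial side $\sqrt h$ and duration $h$. Those meeting $\mathcal L$ lie in $N$. On such a box, $\nabla\psi$ varies by at most $C_1\sqrt h$. Let $M=\max_P|\nabla\psi|$.

If $M\ge2\sqrt d\,C_1\sqrt h$, then $|\partial_i\psi|\ge M/(2\sqrt d)$ on $P$ for some $i\ge1$. By (4.5), each line in the direction $i$ meets $\mathcal L\cap P$ in length at most $Ch$.

Otherwise, $|\nabla\psi|\le C\sqrt h$ on $P$. This forces $|\partial_t\psi|\ge c_0$ on $P$, while $|\psi|\le Ch^{3/2}$ on $\mathcal L\cap P$. Each line in the time direction then meets $\mathcal L\cap P$ in length at most $Ch^{3/2}$.

In either case, $\mathcal L$ occupies a fraction at most $C\sqrt h$ of each line through $P$ in a suitable direction. On an interval of length $l$, we have $l\max w^2\le2\int(w^2+l^2w'^2)$. Hence
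$$\int_{\mathcal L\cap P}w^2\le C\sqrt h\int_P\big(w^2+h|\nabla w|^2+h^2|\partial_tw|^2\big).$$
Summing over $P$ and interpolating the gradient term proves (4.8).

*Step 2: Smoothing of the test function.* Let $\|v\|_V\le1$. Take $\vartheta\in C_c^\infty(\{|\xi|<1\}\times(0,1))$, even in $\xi$ and with integral one. On $Q_2$, put
$$\tilde v(x,t)=\int\vartheta(\xi,s)\,v(x+\sqrt h\,\xi,t+hs)\,d\xi\,ds .$$
Then $\|v-\tilde v\|_{L^2(Q_2)}\le Ch$, $\|\tilde v\|_{2,1}+\|\tilde v(0)\|_{H^1(\Omega_2)}\le C$, and $\|\partial_i\tilde v\|_{2,1}\le C/h$ for $0\le i\le d$.

Since $\tau\le h$, Theorem 4.1 and Lemma 2.1 give
$$\|\phi-\bar\varphi\|_V\le Ch,\qquad\|\phi-\bar\varphi\|_{L^\infty(Q)}\le Ch^{2/3}.\tag{4.9}$$
Also $\|\partial_t(\phi-\bar\varphi)\|_{2,1}\le C$ by Lemma 2.2. Therefore (4.8) yields
$$\|v-\tilde v\|_{L^2(\mathcal L)}+\|\partial_t(\phi-\bar\varphi)\|_{L^2(\mathcal L)}+h\sum_{i=0}^d\|\partial_i\tilde v\|_{L^2(\mathcal L)}\le Ch^{5/4}.\tag{4.10}$$
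In particular, $|(e,v-\tilde v)|+h\int_{\mathcal L}|\nabla\tilde v|\le Ch^{7/4}$.

Set $b=\pm\partial_t\bar\varphi$, with the sign used in $\psi$, and let $\omega=(b^2+h)^{-1/2}$ and $m=b\omega^2$. Then
$$|m|\le\omega\le C\omega^2,\qquad|\partial_tm|\le\omega^2|\partial_t^2\bar\varphi|,\qquad|1-m\partial_t\psi|\le h\omega^2+\omega|\partial_t(\phi-\bar\varphi)| .$$
By (4.7) applied to $\tilde v$, it remains to estimate, for each $k$,
$$\mathrm I=h\int_{\mathcal L_k}\omega|\partial_t\tilde v|,\qquad\mathrm{II}=h\int_{\mathcal L_k}\omega^2(1+|\partial_t^2\bar\varphi|)|\tilde v|,$$
$$\mathrm{III}=\int_{\mathcal L_k}\omega|\partial_t(\phi-\bar\varphi)||\tilde v|,\qquad\mathrm{IV}=\int_{N_k\cap\{t=0\}}\omega\,G|\tilde v|\,dx .$$

*Step 3: Boxes with $i_k=0$.* Here $\omega\le C$. Also $\|\tilde v\|_{L^2(\mathcal L)}\le Ch^{1/2}$ by (4.4) and (4.6). Thus (4.10) gives $\mathrm I+\mathrm{III}\le Ch^{7/4}$. Furthermore,
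$$\mathrm{II}\le Ch\,\big\|1+|\partial_t^2\bar\varphi|\big\|_{L^4(Q_2)}|\mathcal L|^{1/4}\|\tilde v\|_{L^2(\mathcal L)}\le Ch^{7/4}.$$
The two bounds for $G$ in Lemma 4.3 give
$$\mathrm{IV}\le C\|G(0)\|_{L^{6/5}(\Omega)}\|\tilde v(0)\|_{L^6(\Omega_2)}\le Ch^{11/6}.$$
This settles case (A).

*Step 4: Boxes with $i_k\ge1$.* These occur only in case (B). By (4.5) and (4.9), $||\bar\varphi|-\mu|\le Ch^{2/3}$ on $\mathcal L_k$. Since $|\partial_{i_k}\bar\varphi|\ge c_0$ near $N_k$, each point of $\mathcal L_k$ lies within $Ch^{2/3}$ of a point of $Z$ on the same line in the direction $i_k$.

The function $b$ is Lipschitz in $x$. So, for $s\ge\sqrt h$, the projection of $\mathcal L_k\cap\{|b|\le s\}$ along this direction is contained in that of $Z\cap\{|b|\le Cs\}$. By (M$_\rho$),
$$|\mathcal L_k\cap\{|b|\le s\}|\le Chs^\rho .$$
Put $\lambda=1+\rho/2\le3/2$. Summing over $s=2^l\sqrt h$, $l\ge0$, we get
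$$\|\omega\|_{L^r(\mathcal L_k)}\le Ch^{\lambda/r-1/2}\quad\text{for }2\le r<\infty .$$

We combine this with (4.10), with $\|\tilde v\|_{L^q(\mathcal L_k)}\le Ch^{1/q}$, and with $\partial_t^2\bar\varphi\in L^p(Q_2)$ for large $p$. In Hölder's inequality, take $r=2$ for I, $\frac2r=1-\frac1p-\frac1q$ for II, and $\frac1r=\frac12-\frac1q$ for III. The result is
$$\mathrm I\le Ch^{\frac34+\frac\lambda2},\qquad\mathrm{II}\le Ch^{\lambda-\frac\lambda p-\frac\rho{2q}},\qquad\mathrm{III}\le Ch^{\frac34+\frac\lambda2-\frac\rho{2q}} .$$
For IV, we have $\omega G\le Ch^{1/2}$, and the support of $G(0)$ meets each segment in length at most $Ch$. Hence $\mathrm{IV}\le Ch^{3/2}\|\tilde v(0)\|_{H^1(\Omega_2)}$.

Since $\frac34+\frac\lambda2\ge\lambda$, all four terms are $O(h^{\lambda-\lambda/p-\rho/(2q)})$. We conclude by taking $p$ large, and $q$ large if $d\le2$ or $q=8$ if $d=3$. □

*Proof of Theorem 4.2.* By (3.5), we can choose $\varepsilon_\sigma=C(\tau+h^2|\log h|)$ strictly larger than $\|\bar\varphi_\sigma-\phi\|_{L^\infty(Q_2)}$.

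We first prove $E\le C(\tau+h^\nu)$. For $\tau>h$, this follows from Theorem 4.1. So let $\tau\le h$, in which case $\varepsilon_\sigma\le C_0h$ for a fixed $C_0$. Put
$$u^*=B(\phi),\qquad u_\pm=B(\Pi_h\phi\mp\varepsilon_\sigma).$$
Then $u_-\le\bar u_\sigma\le u_+$. On the sets $K\times\{t\}$ contained in $\bar Q_2$, this follows from the monotonicity of $\mathcal B$. On the others, all three controls vanish by Corollary 3.3.

Lemma 4.4 gives $\|u_\pm-B(\phi\mp\varepsilon_\sigma)\|_{V^*}\le Ch^\nu$. The controls $B(\phi\mp\varepsilon_\sigma)$ and $u^*$ differ only on $\{||\phi|-\mu|\le\varepsilon_\sigma\}\subset N$. By (4.3) and (4.4), their difference is $O(\varepsilon_\sigma)$ in $V^*$. Lemma 2.1, including the comparison principle, now gives
$$\|y_{\bar u_\sigma}-y_{u^*}\|\le\|y_{u_+}-y_{u^*}\|+\|y_{u_-}-y_{u^*}\|\le C(\tau+h^\nu).$$

Since $\phi\to\bar\varphi$ uniformly and $Z$ is a null set, $u^*\to\bar u$ in $L^1(Q)$. Hence $y_{u^*}\to\bar y$ uniformly, and Lemma 2.3 applies to $u^*\in\mathcal B(\phi)$:
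$$\kappa\|y_{u^*}-\bar y\|^2\le2(\varphi_{u^*}-\phi,u^*-\bar u).\tag{4.11}$$
This inequality does not require $\tau\le h$. By Lemma 2.1, its right-hand side is at most $C\|y_{u^*}-y_{\bar u_\sigma}\|\,\|y_{u^*}-\bar y\|$. The bound for $E$ follows, and (4.1) gives the state and adjoint estimates.

Finally, $\hat u_\sigma\ne\bar u$ only where $||\bar\varphi|-\mu|\le\varepsilon_\sigma+|\phi-\bar\varphi|$. This set lies in $N$, so (4.3) yields
$$\|\hat u_\sigma-\bar u\|_{L^1(Q)}\le C\Big(\varepsilon_\sigma+\sum_k\|(\phi-\bar\varphi)_k^*\|_{L^2}\Big).\tag{4.12}$$
By (4.4) and Lemma 2.1, the sum is at most $CE$. □

### 4.3 Control Error Estimates of Almost Second Order in Space

The part of the state error responsible for the exponent $7/4$ oscillates in time. The adjoint equation damps it, which allows a better estimate for $\hat u_\sigma$.

**Theorem 4.5.** *Assume* (A5) *and* (M)*. For every $\varepsilon>0$,*
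$$\|\bar\varphi_\sigma-\bar\varphi\|+\|\hat u_\sigma-\bar u\|_{L^1(Q)}\le C_\varepsilon(\tau+h^{2-\varepsilon}).$$

*Proof.* Fix $s\in(\frac14,\frac12)$ and define $p$ by $\frac1p=\frac12-s$. Write
$$|w|_r=\Big(\int_\Omega\|w(x,\cdot)\|_{L^r(I)}^2\,dx\Big)^{1/2},\qquad\mathbb H^s=H^s(I;L^2(\Omega)).$$
Sobolev embedding in time gives $|w|_p\le C\|w\|_{\mathbb H^s}$ and $|w|_\infty\le C\|w\|_V$. The latter implies $\|w\|_{V^*}\le C|w|_1$.

Let $u^h=B(\Pi_h\phi)$ and $u^*=B(\phi)$, and consider (2.1) with $u_1=u^h$ and $u_2=u^*$. By (A5) and Lemma 2.2, the coefficients $c_i$ are bounded in $C^{1/2}(\bar I;L^\infty(\Omega))$. They are therefore uniformly bounded multipliers of $\mathbb H^s$.

*Step 1: A dual problem.* For $\xi\in L^2(Q)$ with $|\xi|_1\le1$, define $z\in H^{2,1}(Q)$ and $v\in V$ by
$$\partial_tz+Az+c_2z=\xi,\quad z(0)=0,\qquad-\partial_tv+Av+c_1v=c_3z .$$
Then $(\eta,\xi)=(c_3Y,z)=(u^h-u^*,v)$. As in Lemma 2.1, $\|z\|+\|v\|_V\le C$.

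Extend $\xi-c_2z$ by zero and take the Fourier transform in time. The transform is bounded in $L^2(\Omega)$, uniformly in the frequency $\lambda$. Moreover, as operators on $L^2(\Omega)$,
$$(1+|\lambda|)\|(i\lambda+A)^{-1}\|+\|A(i\lambda+A)^{-1}\|\le C .$$
Since $s<\frac12$, we obtain $\|z\|_{\mathbb H^s}\le C$.

Consequently, $c_3z-c_1v$ is bounded in $\mathbb H^s$, and its extension by zero is bounded in $H^s(\mathbb R;L^2(\Omega))$. The same resolvent estimate bounds $v$ in $\mathbb H^{1+s}\cap H^s(I;D(A))$. By the trace theorem, $v(0)$ is bounded in $D(A^{1/2+s})\subset H^{1+2s}(\Omega)\subset L^\infty(\Omega)$. Altogether,
$$|\partial_tv|_p+|\nabla v|_p+|v|_\infty+\|v(0)\|_{L^\infty(\Omega)}\le C .$$

*Step 2: Estimate of $\eta$.* Apply (4.7) with $a=0$ and $m=\partial_t\psi/((\partial_t\psi)^2+h)$. Since $|\partial_t\psi|\ge c_0$ on $\mathcal L$,
$$|(e,v)|\le Ch^2+Ch\int_{\mathcal L}\Big(|\nabla v|+|\partial_tv|+(1+|\partial_t^2\phi|)|v|\Big).$$
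For each $x$, the set of times with $(x,t)\in\mathcal L$ has measure at most $Ch$. By Hölder's inequality, first in $t$ and then in $x$, the integral is at most $Ch^{1-1/p}=Ch^{1/2+s}$. Here we used the bound for $\partial_t^2\phi$ in $L^p(Q_2)$. Taking both signs in $\psi$ and the supremum over $\xi$, we find
$$|\varphi_{u^h}-\varphi_{u^*}|_\infty\le Ch^{3/2+s}.$$

*Step 3: Conclusion.* The controls $\bar u_\sigma$ and $u^h$ differ only where $||\Pi_h\phi|-\mu|\le\varepsilon_\sigma$. This set lies in $N$, where $|\partial_t\Pi_h\phi|\ge c_0/2$. Hence $|\bar u_\sigma-u^h|_1\le C\varepsilon_\sigma$, and Lemma 2.1 gives $|\phi-\varphi_{u^h}|_\infty\le C\varepsilon_\sigma$. Therefore
$$\Delta:=|\phi-\varphi_{u^*}|_\infty\le C(\tau+h^{3/2+s}).$$
Put $E^*=\|y_{u^*}-\bar y\|$. By (4.3) and Lemma 2.1,
$$|u^*-\bar u|_1\le C|\phi-\bar\varphi|_\infty\le C(\Delta+E^*).$$
Now (4.11) gives $(E^*)^2\le C\Delta(\Delta+E^*)$. Thus $E^*\le C\Delta$ and $|\phi-\bar\varphi|_\infty\le C\Delta$. The theorem follows from (3.4) and (4.12), with $s$ close to $\frac12$. □

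## 5 Examples

Take $\Omega=(0,1)$, $T=2$, $A=-\partial_x^2$, $f=0$, $y_0=0$, $\mu=1$ and $u_{\max}=-u_{\min}=1$. The spatial meshes are uniform, with $h=2^{-n}$.

Choose a smooth function $k\le\frac12$ with $k(x)=\min\{x,1-x\}$ for $|x-\frac12|\ge\frac1{10}$, and $k'(x)\ne0$ for $x\ne\frac12$. Choose a smooth nondecreasing $\Xi$ with $\Xi(s)=0$ for $s\le-\frac14$ and $\Xi(s)=1+s$ for $s\ge-\frac18$. With $\ell$ from the table below, set
$$\bar\varphi=-\Xi(k(x)-\ell(t)),\qquad\bar u=1_+(k(x)-\ell(t)),\qquad y_d=y_{\bar u}+\partial_t\bar\varphi+\partial_x^2\bar\varphi .$$

| Example | $\ell(t)$ | Condition satisfied | $(x_0,t_0)$ | $\nu_0$ |
|---|---|---|---|---|
| 1 (moving) | $\frac14+t$ | (M) | $(\frac3{10},\frac1{20})$ | $7/4$ |
| 2 (turning) | $\frac14+(t-1)^2$ | (M$_1$) | $(\frac14,1)$ | $3/2$ |
| 3 (resting) | $\frac13+(t-1)_+^3$ | (R) | $(\frac13,\frac12)$ | $1$ |

In each case, $\bar\varphi$ vanishes on $\Sigma$ and at $t=T$, it is the adjoint state of $\bar u$, and $\bar u=B(\bar\varphi)$. Assumption (A5) holds, and so does (2.4) with $\delta=1$. The problem is strictly convex. Hence $\bar u$ is its unique solution, and the discrete solutions converge weakly* to it [3, Theorem 4.1].

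**Proposition 5.1.** *In each example, the discrete solutions satisfy $\|\bar y_\sigma-\bar y\|\ge c(\tau+h^{\nu_0})$ for all small $\sigma$.*

*Proof.* The squared distance from $\bar y$ to the functions that are piecewise constant in time equals
$$\tfrac1{12}\sum_j\tau_j^2\|\partial_t\bar y\|_{L^2(\Omega\times I_j)}^2+o(\tau^2).$$
Since $\partial_t\bar y\not\equiv0$, we have $\|\bar y_\sigma-\bar y\|\ge c\tau$.

Let $Q'=(\frac18,\frac78)\times(0,\frac32)$ and
$$\Delta=\|\bar\varphi_\sigma-\bar\varphi\|_{L^\infty(Q')}+\|\bar u_\sigma-\bar u\|_{V^*}.$$
For $d=1$, we have $V\subset L^\infty(Q)$. Thus Lemma 2.1, (3.1), (3.5) and the bound just proved give
$$\Delta\le C\big(\|\bar y_\sigma-\bar y\|+h^2|\log h|\big).$$
It suffices to show that $\Delta\ge ch^{\nu_0}$, and for this we may assume $\Delta\le h/8$.

Fix a small rectangle $N_0$ around $(x_0,t_0)$, near which $-\bar\varphi-1=x-\ell(t)$. Let $x_K$ be the midpoint of the element containing $x$, and put $u^0=1_+(x_K-\ell(t))$. In $N_0$, the controls $\bar u_\sigma$ and $u^0$ differ only where $|x_K-\ell(t)|\le\Delta$. This set has measure at most $C\Delta$:

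* In Example 1, this is immediate.
* In Example 2, $x_0$ is a node. Only elements with $x_K-x_0\ge h/2$ contribute, each for a time at most $C\Delta(x_K-x_0)^{-1/2}$.
* In Example 3, the set is empty, because $|x_K-\frac13|\ge h/6$.

Therefore
$$|(u^0-\bar u,v)|\le C\Delta\|v\|_V\quad\text{for all }v\in C_c^\infty(N_0).\tag{5.1}$$

*Example 1.* The function $u^0-\bar u$ is supported in $|x-\ell(t)|\le h/2$. Its integral in $x$ is $h\,s(t)$, where $s(t)\in[-\frac12,\frac12]$ is $\ell(t)/h$ minus the nearest integer. Take
$$v=v_1\Big(\frac{x-\ell(t)}{\sqrt h}\Big)\,v_2(t)\,\sin\frac{2\pi\ell(t)}h .$$
Here $v_1\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$, and $v_2\ge0$ is a fixed bump function near $t_0$. Then $\|v\|_V\le Ch^{-3/4}$, while
$$(u^0-\bar u,v)=h\int v_2(t)\,s(t)\sin(2\pi s(t))\,dt\ge ch .$$
By (5.1), $\Delta\ge ch^{7/4}$.

*Example 2.* Take a fixed $v=v_1(x)v_2(t)$, with $v_2=1$ near $t_0$, $v_1=1$ near $x_0$, and the support of $v_1$ sufficiently small. Then
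$$(u^0-\bar u,v)=2\int_{x>x_0}\big(\sqrt{x_K-x_0}-\sqrt{x-x_0}\big)v_1(x)\,dx .$$
By concavity, the elements on which $v_1=1$ make nonnegative contributions. The first one contributes $2(2^{-1/2}-\frac23)h^{3/2}>0$. The remaining elements stay away from $x_0$ and contribute $O(h^3)$ each. Hence $\Delta\ge ch^{3/2}$.

*Example 3.* Up to sign, $u^0-\bar u$ is the indicator function of a strip of width $h/3$ adjacent to $x=\frac13$. A fixed $v\ge0$ with $v(x_0,t_0)>0$ gives $\Delta\ge ch$. □

By Theorems 4.1 and 4.2, the state error is therefore of exact order $\tau+h^{7/4}$ in Example 1, and of exact order $\tau+h$ in Example 3. In Example 2, it lies between $c(\tau+h^{3/2})$ and $C_\varepsilon(\tau+h^{3/2-\varepsilon})$. All three examples satisfy (H) with $\gamma=1$, so that assumption alone does not determine the order.

We make no claim of optimality for the term $\sqrt\tau$ or the case $\gamma<1$ in Theorem 4.1, nor for Theorem 4.2 (B) when $\rho<1$ or $d\ge2$.

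## References

[1] L. Bonifacius, K. Pieper and B. Vexler, Error estimates for space-time discretization of parabolic time-optimal control problems with bang-bang controls, *SIAM J. Control Optim.* **57** (2019); arXiv:1809.04886.

[2] E. Casas and M. Mateos, State error estimates for the numerical approximation of sparse distributed control problems in the absence of Tikhonov regularization, *Vietnam J. Math.* **49** (2021), 713–738.

[3] E. Casas and M. Mateos, Error estimates for the numerical approximation of unregularized sparse parabolic control problems, *Comput. Methods Appl. Math.*, DOI 10.1515/cmam-2022-0130.

[4] E. Casas, M. Mateos and A. Rösch, Error estimates for semilinear parabolic control problems in the absence of Tikhonov term, *SIAM J. Control Optim.* **57** (2019), 2515–2540.

[5] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, Cambridge, 1989.

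[6] K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls, *Comput. Optim. Appl.* **51** (2012), 931–939.

[7] L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, *Rend. Sem. Mat. Univ. Padova* **34** (1964), 205–223.

[8] N. Jork, Finite element error analysis of affine optimal control problems, *ESAIM Control Optim. Calc. Var.* **30** (2024); arXiv:2304.04882.

[9] T. Kashiwabara and T. Kemmochi, Discrete maximal regularity for the discontinuous Galerkin time-stepping method without logarithmic factor, *SIAM J. Numer. Anal.* **62** (2024); arXiv:2306.11365.

[10] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-Linear Equations of Parabolic Type*, American Mathematical Society, Providence, 1968.

[11] D. Lamberton, Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$, *J. Funct. Anal.* **72** (1987), 252–262.

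[12] D. Meidner and B. Vexler, A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part II: Problems with control constraints, *SIAM J. Control Optim.* **47** (2008), 1301–1329.

[13] C. Meyer and A. Rösch, Superconvergence properties of optimal control problems, *SIAM J. Control Optim.* **43** (2004), 970–985.

[14] A. H. Schatz and L. B. Wahlbin, Interior maximum norm estimates for finite element methods, *Math. Comp.* **31** (1977), 414–442.

[15] N. von Daniels and M. Hinze, Variational discretization of a control-constrained parabolic bang-bang optimal control problem, *J. Comput. Math.* **38** (2020); arXiv:1707.01454.
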